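# Instance-Optimal Pruning for Robust Isotonic Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Pruning can make nonconvex isotonic regression far cheaper than dynamic programming on a grid. We determine how much cheaper, instance by instance, for black-box losses whose curvature is bounded above, such as Tukey's biweight. If the curvature bound has constant slack, the least number of evaluations that certifies an $\epsilon$-optimal fit of $n$ points is within a constant factor of $n$ plus the value of an explicit convex program. We give an algorithm that matches this number on every instance, up to a factor independent of $n$, $\epsilon$ and the losses. Its running time is larger only by polylogarithmic factors. The same holds for nearly-isotonic regression and the fused lasso. For arbitrary partial orders and penalties, a second algorithm is within a logarithmic factor in evaluations. Finally, adding one random linear term of size $\sigma$ to any chain instance with curvature at most $L$ reduces the expected number of evaluations to $O(n\sqrt{1+L/\sigma}\,\log(nL/\epsilon))$, and this bound is tight.

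## 1 Introduction

We consider the problem

$$\min_{x\in[0,1]^n} F(x):=\sum_{i\in[n]} f_i(x_i)+G(x). \tag{1}$$

The losses $f_i$ can be nonconvex and are accessed by evaluation. The *coupling* $G$ is known. Our main case is a *chain coupling*

$$G(x)=\sum_{i\in[n-1]}\alpha_i\,(x_i-x_{i+1})_+ +\beta_i\,(x_{i+1}-x_i)_+,\qquad \alpha_i,\beta_i\in[0,\infty], \tag{2}$$

with $\infty\cdot0=0$. Isotonic regression is the case $\alpha_i=\infty$, $\beta_i=0$. Finite weights give nearly-isotonic regression (Tibshirani et al., 2011) and the fused lasso.

We assume that each $f_i$ belongs to
$$\mathcal F_L:=\{f:[0,1]\to\mathbb R \text{ continuous}\mid f(z)-Lz^2/2\text{ is concave}\}$$
for a known $L>0$. For a suitable $L$, this class contains the Huber, Tukey, Cauchy and truncated quadratic losses. Throughout, $k:=\sqrt{nL/\epsilon}\ge2$. On a chain, dynamic programming (DP) over a grid of $O(k)$ values reaches accuracy $\epsilon$ with $O(nk)$ evaluations, however easy the instance is.

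Lim (2018) set out to make the cost of robust isotonic regression follow the difficulty of the instance. His pruning algorithm is much faster than DP in experiments, but its guarantee for nonconvex losses is still $O(nk)$. This leaves two questions. What is the difficulty of an instance? Can one algorithm always match it?

We answer both. Let $C$ be the least number of evaluations that *proves* some point to be $\epsilon$-optimal, when the evaluation points are chosen with full knowledge of the losses.

- **Chains (Theorem 3.6).** Suppose that the losses lie in $\mathcal F_{L/2}$; any fixed slack will do. Then $C=\Theta(n+B)$, where $B$ is the value of the convex program in Definition 2.2. Our algorithm makes $O(C)$ evaluations and runs in expected time $C$ times polylogarithmic factors. The constants are absolute.
- **Arbitrary couplings (Theorem 4.1).** For Lipschitz losses, with no slack, a second algorithm is within a logarithmic factor of $C+n$ in evaluations. This covers partial orders and $\ell_2$ smoothness penalties, the two extensions proposed by Lim (2018).
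- **Typical instances (Theorem 4.2 and Proposition 4.3).** After a random linear perturbation of fixed size, the expected number of evaluations on a chain is $O(n\log k)$, the order known for convex losses. For smooth losses, perturbed instances can be solved in almost-linear time on every partial order.

The main obstacle is that discretization errors add up along a solution. Each coordinate must be given a share of the tolerated error, and the right shares depend on the whole instance. Equal shares can cost a factor of $\sqrt n$. We find the shares with the following rule: *an interval is refined only after near-optimal solutions have paid for it*. The payments form a minimum-cost flow, and we show that half of them go to a fixed set of $O(B)$ intervals.

Section 2 defines $B$ and states the lower bound. Section 3 develops the chain algorithm, and Section 4 treats other couplings and perturbed instances. Proofs that do not appear in the text are in the appendices.

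**Existing methods for isotonic regression.** Convex losses can be handled by pool-adjacent-violators (Best et al., 2000) or by the $O(n\log k)$ scaling algorithm of Ahuja and Orlin (2001). Hochbaum and Lu (2017) treat the coupling (2) with convex piecewise-linear losses. Kolmogorov et al. (2016) give a quadratic-time DP for explicitly given nonconvex piecewise-linear losses. Bach (2018) handles nonconvex losses on any partial order in time polynomial in $1/\epsilon$.

Lim (2018) combines DP with branch-and-bound. We keep his framework of dyadic refinement followed by DP on the surviving values. His algorithm also receives interval minima and linear underestimators of the losses. Our algorithms do not need this information, and our lower bounds do not cover methods that have it.

**Related problems.** For a single Lipschitz function of one variable, Hansen et al. (1991) proved that Piyavskii's algorithm is within a factor of about four of the best possible number of evaluations. Bachoc et al. (2021) characterized certified Lipschitz optimization in any dimension, up to a logarithm, under a slack assumption like ours. Zhao (2026) removed the logarithm from their lower bound. These results treat the whole objective as one black box, and their constants depend on the dimension. We know of no earlier guarantee for coupled problems whose ratio is independent of $n$.

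Refining a lower model around its minimizer goes back to Falk and Soland (1969), and it also underlies coarse-to-fine DP (Raphael, 2001). Our convex program resembles the sample allocation programs of combinatorial pure exploration (Chen et al., 2017). Our accounting follows the primal-dual method for covering problems (Bar-Yehuda and Even, 1981).

## 2 Certificates and Error Budgets

In this section, $G:[0,1]^n\to\mathbb R\cup\{\infty\}$ is any lower semicontinuous function that is finite somewhere. Write $F^*=\min F$ and $\Delta(x)=F(x)-F^*$.

**Definition 2.1.** *A* certificate *consists of finite sets $Q_1,\dots,Q_n\subseteq[0,1]$ and a point $\hat x$ that is $\epsilon$-optimal for all losses $\tilde f_1,\dots,\tilde f_n\in\mathcal F_L$ with $\tilde f_i=f_i$ on $Q_i$. Let $C$ be the least value of $\sum_i|Q_i|$ over all certificates.*

If an algorithm never errs on $\mathcal F_L$, then its queries and output form a certificate. It therefore makes at least $C$ evaluations, even if it is randomized or designed for this one instance.

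**Definition 2.2.** *A* budget *is a tuple of measurable functions $e_i:[0,1]\to[0,\infty)$ such that*
$$\sum_i e_i(x_i)\le\Delta(x)+\epsilon\qquad\text{for all }x\in[0,1]^n. \tag{3}$$
*Its* cost *is $\sum_i\int_0^1\sqrt{L/e_i(z)}\,dz$. Let $B$ be the infimum of the cost over all budgets.*

The value $e_i(z)$ is the uncertainty about $f_i(z)$ that we tolerate. Samples at spacing $h$ leave an uncertainty of order $Lh^2$, so the integrand is a sampling density. The budget $e_i\equiv\epsilon/n$ corresponds to the uniform grid and shows that $B\le nk$.

**Proposition 2.3.** *If all $f_i\in\mathcal F_{(1-\gamma)L}$ with $0<\gamma\le1$, then $B\le\pi\sqrt{2/\gamma}\,(C+2n)$. For a chain coupling we also have $C\ge n$. Both bounds remain true if a query also returns derivatives.*

Some slack is necessary here. For $n=1$ and $f_1(z)=L(z-\frac12)^2/2$, three evaluations determine $f_1$ within $\mathcal F_L$, while $B\to\infty$ as $\epsilon\to0$.

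**Example: min-marginals do not determine the difficulty.** A natural pruning test uses the min-marginal $\Delta_i(z)=\min\{\Delta(x)\mid x_i=z\}$. Let $\varphi(z)=L(z-\frac12)^2/4$, $n\ge2$ and $\epsilon\le L/n$. In both of the following instances, $\Delta_i=\varphi$ for every $i$.

- Let $\alpha_i=\beta_i=0$ and $f_i=\varphi$. Then $e_i=\varphi+\epsilon/n$ is a budget, so $B=O(n\log(L/\epsilon))$.
- Let $\alpha_i=\beta_i=\infty$ and $f_i=\varphi/n$. Then (3) reads $\sum_ie_i(z)\le\varphi(z)+\epsilon$. By Jensen's inequality equal shares are optimal, so $B=\Theta(n^{3/2}\log(L/\epsilon))$.

## 3 An Instance-Optimal Pruning Algorithm

Let $G$ be a chain coupling. After dividing $F$ and $\epsilon$ by $L$, we may assume that $L=1$.

A *cell* is a nonempty set $J=(0,1)\cap[a2^{-j},(a+1)2^{-j})$ with integers $a,j\ge0$. Its length is $|J|=2^{-j}$. The cells form a binary tree with root $(0,1)$, and distinct cells have distinct midpoints. A *node* is a pair $(i,J)$ with $i\in[n]$.

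The algorithm maintains a growing set of *active* nodes, and it evaluates $f_i$ only on
$$\mathcal S_i:=\{0,1\}\cup\{\text{midpoint of }J\mid (i,J)\text{ is active}\}.$$
A *candidate* is a vector $y\in\mathcal S_1\times\dots\times\mathcal S_n$ with $G(y)<\infty$. Let $V(y)$ be the set of nodes $(i,J)$ for which $y_i$ is the midpoint of $J$. Once the sets $\mathcal S_i$ are sorted, DP finds the best candidate in $O(\sum_i|\mathcal S_i|)$ time, using one upward and one downward sweep per index.

Each node $v$ has a *credit* $w_v\in[0,1]$, initially zero, and it is *marked* once $w_v=1$. Section 3.1 explains how marks activate nodes, and Section 3.2 explains how nodes earn credit.

### 3.1 Pruning via majorities

Tied coordinates have to move together, so they need a common set of values. We let a majority of them decide when this set is refined. A *run* is a nonempty set of consecutive indices. For $U\subseteq[n]$, let $U^+$ be the union of all runs $I$ with $|I\cap U|\ge|I|/2$. The next lemma is a discrete form of the Hardy–Littlewood maximal inequality.

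**Lemma 3.1.** *We have $|U^+|\le3|U|$. Given $U$ in sorted order, $U^+$ can be computed in $O(|U|)$ time.*

Let $M_J:=\{i\mid(i,J)\text{ is marked}\}$. The activation rule is
$$(i,J)\text{ is active}\iff J\text{ is the root, or } i\in M^+_{\mathrm{parent}(J)}. \tag{4}$$
Credits never decrease, so active nodes stay active. By Lemma 3.1, the number of active nodes is at most $n$ plus six times the number of marked nodes.

**Definition 3.2.** *A* block *of a vector $u$ is a pair $(I,J)$, where $J$ is a cell and $I$ is a maximal run of indices $i$ with $u_i\in J$. To* collapse *the block is to move all $u_i$ with $i\in I$ to one common point of $J$.*

The blocks of $u$ form a forest. The children of $(I,J)$ are the blocks $(I',J')$ with $I'\subseteq I$ and $J'$ a child of $J$, and their runs partition $I$. If the runs of two different blocks intersect, then one block is an ancestor of the other.

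At a minimizer, collapsing has only a second-order cost.

**Lemma 3.3.** *Let $u$ minimize $\Phi(x)=G(x)+\sum_i\phi_i(x_i)$, where all $\phi_i\in\mathcal F_\kappa$. If $z$ arises from $u$ by collapsing blocks with disjoint runs, then $\Phi(z)\le\Phi(u)+\frac\kappa2\|z-u\|_2^2$.*

### 3.2 Pruning via prices

The algorithm works in rounds $t=0,1,\dots$, with tolerance $\delta=n2^{-t}$ in round $t$. To obtain integer flow problems, we round the known values of each $f_i$, and all finite $\alpha_i,\beta_i$, to the nearest multiple of $2^{-t}/16$. The resulting objective $\tilde F$ satisfies $|\tilde F-F|\le\delta/16$ on candidates.

Let $\tilde F_{\min}$ be the minimum of $\tilde F$ over candidates. The *price* of a candidate is
$$p(y):=\big(\tilde F(y)-\tilde F_{\min}+\delta\big)/12 .$$
Given weights $q_y\ge0$ on the candidates, the *deposit* at an active node $v=(i,J)$ is
$$d_v(q):=\min\Big\{1-w_v,\ \ |J|^2\sum_{y:\,v\in V(y)}q_y\Big\}.$$
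In each round we solve
$$\max_{q\ge0}\ \sum_v d_v(q)-\sum_y q_y\,p(y) \tag{5}$$
and add the optimal deposits $d_v$ to the credits. We use only two consequences of optimality:
$$\sum_vd_v\ \ge\ \sum_yq_y\,p(y), \tag{6}$$
$$\sum_{\substack{(i,J)\in V(y)\\ \text{unmarked after the deposits}}}|J|^2\ \le\ p(y)\qquad\text{for every candidate $y$ of this round.} \tag{7}$$
Inequality (6) holds because $q=0$ is feasible. If (7) failed, then slightly increasing $q_y$ would improve (5).

Inequality (7) forces progress.

**Proposition 3.4.** *At the start of every round, some candidate $y^*$ has $\Delta(y^*)\le\delta/8$, and every candidate $y$ has $p(y)\ge(\Delta(y)+\delta)/16$.*

Inequality (6) limits waste when it is combined with the next theorem, which is the main step of the analysis. The set $W$ depends only on the budget, and the algorithm never sees it.

**Theorem 3.5.** *For every budget of finite cost $b$, there is a set $W$ of at most $432\,b$ nodes such that every candidate $y$ of every round satisfies*
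$$\sum_{(i,J)\in V(y)\setminus W}|J|^2\le\frac{\Delta(y)+\epsilon}{32}.$$

### 3.3 Computing the deposits by planar minimum-cost flow

Problem (5) can have exponentially many variables. It has a compact flow formulation, like that of time-cost tradeoffs in project networks (Fulkerson, 1961).

Draw vertical *rails* $0,1,\dots,n$. For $i\in[n-1]$, rail $i$ has a vertex at each height in $\mathcal S_i\cup\mathcal S_{i+1}$. Rails $0$ and $n$ are each contracted to a single vertex. Add the following arcs, which are uncapacitated unless stated otherwise.

- Between consecutive vertices of rail $i$ at distance $h$, add an upward arc of cost $\tilde\beta_ih/12$ and a downward arc of cost $\tilde\alpha_ih/12$. Omit arcs of infinite cost.
- For each $s\in\mathcal S_i$, add an arc at height $s$ from rail $i-1$ to rail $i$, of cost $\tilde f_i(s)/12$.
- If this $s$ is the midpoint of $J$, add a parallel *discounted* arc. Its cost is lower by $|J|^2$, and its capacity is $(1-w_{(i,J)})/|J|^2$.
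- Add a return arc from rail $n$ to rail $0$, of cost $(\delta-\tilde F_{\min})/12$.

This graph is planar and has $O(\sum_i|\mathcal S_i|)$ arcs. A simple cycle that stays within a rail has nonnegative cost. Every other simple cycle traces a candidate $y$, and its cost is $p(y)$ minus the discounts it collects.

By cycle decomposition, a minimum-cost circulation therefore solves (5). It fills each discounted arc before using the parallel arc, so $d_v$ is $|J|^2$ times the flow on the discounted arc of $v=(i,J)$. The weights $q_y$ are never needed explicitly.

It remains to check that the numbers are small integers. In round $t$, active cells have length at least $2^{-t}$, so all costs become integers after multiplication by $384\cdot4^t$. If we always use integral circulations, the finite capacities remain integers of size at most $4^t$. Every negative cycle uses a discounted arc, so we may cap the other arcs at the sum of the finite capacities.

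Dong et al. (2022, Theorem 1) compute a minimum-cost flow in a planar graph of size $N$, with integer data bounded by $U$, in $N\,\mathrm{polylog}(NU)$ expected time. An optimal flow can be made integral within the same bound (Kang and Payor, 2015).

### 3.4 Putting the pieces together

---
**Algorithm 1** Instance-Optimal Pruning on a Chain

---
**input:** Losses $\{f_i\}$, chain coupling $G$, accuracy $\epsilon$ (scaled so that $L=1$)

1. Set all credits to $0$ and $\delta\leftarrow n$. Evaluate each $f_i$ at $0,\frac12,1$.
2. **while** $\delta>\epsilon$ **do**
   - Compute $\tilde F_{\min}$ by DP, and solve (5) as in Section 3.3.
   - Set $w_v\leftarrow w_v+d_v$ for every active node $v$.
   - Activate nodes by rule (4), and evaluate the losses at the new midpoints.
   - Set $\delta\leftarrow\delta/2$.
3. **return** the candidate that minimizes $F$.

---

We charge unit time for an evaluation or an arithmetic operation, including rounding. Let $H\ge1$ be an upper bound on all $|f_i|/L$ and all finite $\alpha_i/L$ and $\beta_i/L$.

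**Theorem 3.6.** *Let $G$ be a chain coupling, and let all $f_i\in\mathcal F_L$.*

1. *Algorithm 1 always returns an $\epsilon$-optimal point, after $N\le3n+5184\,B$ evaluations.*
2. *Its expected running time is $(n+B)\,\mathrm{polylog}(nkH)$.*
3. *If all $f_i\in\mathcal F_{(1-\gamma)L}$, then $n+B=O(C/\sqrt\gamma)$. For fixed $\gamma>0$, the quantities $C$, $N$ and $n+B$ therefore agree up to constant factors.*

*Proof.* The algorithm stops at the start of a round with $\delta\le\epsilon$, so its output is correct by Proposition 3.4.

Fix a budget of finite cost $b$, and take $W$ from Theorem 3.5. Every executed round has $\delta>\epsilon$. By Theorem 3.5, Proposition 3.4 and (6), in that order,
$$\sum_{v\notin W}d_v\ \le\ \sum_yq_y\frac{\Delta(y)+\epsilon}{32}\ \le\ \frac12\sum_yq_y\,p(y)\ \le\ \frac12\sum_vd_v .$$
Thus at least half of all credit goes to $W$, which can hold at most $|W|$ credit in total. Hence at most $2|W|\le864\,b$ nodes are ever marked, and at most $n+5184\,b$ become active. The points $0$ and $1$ add $2n$ evaluations. Taking the infimum over budgets proves part 1.

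There are $O(\log k)$ rounds, and $2^t<k^2$ in each of them. All integers in Section 3.3 are therefore polynomially bounded in $nkH$, which proves part 2. Part 3 follows from part 1, Proposition 2.3 and $C\le N$. $\square$

## 4 Partial Orders and Typical Instances

### 4.1 Arbitrary couplings

Lemma 3.1 is specific to chains, but the credit scheme is not. Let $G$ be as in Section 2, and let $g_i(z)=f_i(z)-Lz^2/2$.

For each $i$ we maintain a subdivision of $[0,1]$ into closed dyadic intervals, and we evaluate $f_i$ at their endpoints and midpoints. Let $\ell_i(z)$ be $Lz^2/2$ plus the piecewise-linear interpolant of $g_i$ at the endpoints. For an interval $J=[a,b]$ of the subdivision, define
$$s_i(J):=2g_i\big(\tfrac{a+b}2\big)-g_i(a)-g_i(b).$$
A concave function that vanishes at $a$ and $b$ lies between zero and twice its midpoint value. Hence $0\le f_i-\ell_i\le s_i(J)$ on $J$.

---
**Algorithm 2** Pruning for an Arbitrary Coupling

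---
**input:** Losses $\{f_i\}$, coupling $G$, parameters $L,\epsilon$

1. Start each subdivision as $\{[0,1]\}$. Every pair $(i,J)$ starts with credit $0$.
2. **repeat**
   - Find a minimizer $y$ of the model $G(x)+\sum_i\ell_i(x_i)$, and choose current intervals $J_i\ni y_i$.
   - **if** $\sum_is_i(J_i)\le\epsilon$, **return** $y$.
   - Raise the credits of all $(i,J_i)$ simultaneously, at rates $s_i(J_i)$, until one of them reaches $1$.
   - Bisect each $J_i$ whose credit is $1$.

---

**Theorem 4.1.** *Let each $f_i\in\mathcal F_L$ be $K$-Lipschitz, where $K$ need not be known. For every coupling $G$, Algorithm 2 returns an $\epsilon$-optimal point after*
$$O\big((C+n)\log(2+n(K+L)/\epsilon)\big)$$
*evaluations and iterations.*

Suppose that $G$ consists of order constraints and nonnegative multiples of $(x_i-x_j)^2$, and that the data are rational. Then each iteration takes time polynomial in the size of the model. Indeed, fixing one interval per coordinate leaves a convex quadratic program, whose value is a submodular function of the chosen intervals (Bach, 2018). The feasible choices are those with $\min J_i\le\max J_j$ whenever $i$ precedes $j$. They form an explicit ring family, over which submodular minimization is polynomial (Grötschel et al., 1988).

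### 4.2 A random tilt gives logarithmic complexity

Call $G$ *submodular* if $G(x\vee y)+G(x\wedge y)\le G(x)+G(y)$, where $\vee$ and $\wedge$ are the coordinatewise maximum and minimum. Chain couplings, partial orders and convex penalties on differences all have this property.

To *tilt* an instance by $\lambda$ is to replace every $f_i(z)$ by $f_i(z)-\lambda z$. In the spirit of smoothed analysis (Spielman and Teng, 2004), we tilt an arbitrary instance by a single random number $\lambda$ with density at most $1/\sigma$. Accuracy then refers to the tilted instance.

Generic tilts are known to produce quadratic growth for semialgebraic functions (Drusvyatskiy et al., 2016). Cortild and Cartis (2026) give smoothed bounds for convex and gradient-dominated problems. Here submodularity gives a global growth bound with no loss in the dimension.

**Theorem 4.2.** *Let $G$ be submodular, and let all $f_i\in\mathcal F_L$. The tilted instance satisfies*
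$$\mathbb E\,B=O\big(n\sqrt{1+L/\sigma}\,\log k\big).$$
*The same bound holds for the expected number of evaluations of Algorithm 1 on a chain. It also holds for Algorithm 2 if each $f_i$ has an $L$-Lipschitz derivative. For $4\le L/\sigma\le k$, there is an isotonic instance and a distribution of $\lambda$ for which $C$ is always of this order.*

At the price of a worse dependence on $L/\sigma$, a scaling scheme in the style of Ahuja and Orlin (2001) is fast on every partial order.

**Proposition 4.3.** *Let $G$ impose $m$ constraints of the form $x_i\le x_j$, and let each $f_i$ have an $L$-Lipschitz derivative. An $\epsilon$-optimal point of the tilted instance can be found by solving $O(\log k)$ minimum-cut problems of expected total size $O((n+m)(1+L/\sigma)\log k)$.*

Each of these cuts can be computed in almost-linear time (Chen et al., 2022).

## 5 Conclusions and Future Work

On a chain, and given slack in the curvature bound, the cost of certified robust isotonic regression is determined by the cheapest way to divide the optimality gap among the coordinates. A single pruning algorithm attains this cost up to a constant in evaluations and up to polylogarithmic factors in time.

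The results are theoretical. We have not optimized the constants or implemented the algorithms. Our lower bounds concern methods that never err, and a method that may fail with small probability could do better. The main open question is whether the constant ratio and the near-linear time of Theorem 3.6 extend to all partial orders.

## References

- R. Ahuja and J. Orlin. A fast scaling algorithm for minimizing separable convex functions subject to chain constraints. *Operations Research*, 2001.
- F. Bach. Efficient algorithms for non-convex isotonic regression through submodular optimization. *NeurIPS*, 2018.
- F. Bach. Submodular functions: from discrete to continuous domains. *Mathematical Programming*, 2019.
- F. Bachoc, T. Cesari and S. Gerchinovitz. Instance-dependent bounds for zeroth-order Lipschitz optimization with error certificates. *NeurIPS*, 2021.
- R. Bar-Yehuda and S. Even. A linear-time approximation algorithm for the weighted vertex cover problem. *Journal of Algorithms*, 1981.
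- M. Best, N. Chakravarti and V. Ubhaya. Minimizing separable convex functions subject to simple chain constraints. *SIAM Journal on Optimization*, 2000.
- L. Chen, A. Gupta, J. Li, M. Qiao and R. Wang. Nearly optimal sampling algorithms for combinatorial pure exploration. *COLT*, 2017.
- L. Chen, R. Kyng, Y. Liu, R. Peng, M. Probst Gutenberg and S. Sachdeva. Maximum flow and minimum-cost flow in almost-linear time. *FOCS*, 2022.
- D. Cortild and C. Cartis. From worst-case to smoothed complexity in continuous optimization. arXiv:2611.14282, 2026.
- S. Dong, Y. Gao, G. Goranci, Y. T. Lee, R. Peng, S. Sachdeva and G. Ye. Nested dissection meets IPMs: planar min-cost flow in nearly-linear time. *SODA*, 2022. arXiv:2205.01562.
- D. Drusvyatskiy, A. Ioffe and A. Lewis. Generic minimizing behavior in semialgebraic optimization. *SIAM Journal on Optimization*, 2016.
- J. Falk and R. Soland. An algorithm for separable nonconvex programming problems. *Management Science*, 1969.
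- D. Fulkerson. A network flow computation for project cost curves. *Management Science*, 1961.
- M. Grötschel, L. Lovász and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.
- P. Hansen, B. Jaumard and S.-H. Lu. On the number of iterations of Piyavskii's global optimization algorithm. *Mathematics of Operations Research*, 1991.
- D. Hochbaum and C. Lu. A faster algorithm solving a generalization of isotonic median regression and a class of fused lasso problems. *SIAM Journal on Optimization*, 2017.
- D. Kang and J. Payor. Flow rounding. arXiv:1507.08139, 2015.
- V. Kolmogorov, T. Pock and M. Rolínek. Total variation on a tree. *SIAM Journal on Imaging Sciences*, 2016.
- C. H. Lim. An efficient pruning algorithm for robust isotonic regression. *NeurIPS*, 2018.
- J.-C. Picard. Maximal closure of a graph and applications to combinatorial problems. *Management Science*, 1976.
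- C. Raphael. Coarse-to-fine dynamic programming. *IEEE TPAMI*, 2001.
- D. Spielman and S.-H. Teng. Smoothed analysis of algorithms. *Journal of the ACM*, 2004.
- R. J. Tibshirani, H. Hoefling and R. Tibshirani. Nearly-isotonic regression. *Technometrics*, 2011.
- D. Topkis. Minimizing a submodular function on a lattice. *Operations Research*, 1978.
- R. Zhao. The instance-dependent price of certified Lipschitz optimization. arXiv:2612.00986, 2026.

# A Proofs for the Lower Bound and the Chain Algorithm

## A.1 Elementary facts on runs and blocks

*Proof of Lemma 3.1.* Give the members of $U$ the sign $+1$ and all other indices the sign $-1$. Then $U^+$ is the union of the runs with nonnegative sum.

If $j\notin U$ lies in such a run, then the part of the run before $j$ or the part after $j$ has sum at least $1$. Conversely, a run of sum at least $1$ adjacent to $j$ puts $j$ in $U^+$.

Set $c_0=0$ and $c_j=\max\{0,c_{j-1}+\mathrm{sign}(j)\}$. This is the largest sum of a run ending at $j$, or zero if that sum is negative. Thus $j\notin U$ lies in $U^+$ exactly when $c_{j-1}\ge1$ or the mirrored condition holds.

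Each $j$ of the first kind lowers the counter, and the counter is raised only $|U|$ times. So there are at most $|U|$ indices of each kind. To list them, run the counter in each direction, and jump to the next member of $U$ whenever the counter is zero. $\square$

*Proof of Lemma 3.3.* We first show that, for adjacent indices $i,i'$, the difference $z_i-z_{i'}$ is zero or has the same sign as $u_i-u_{i'}$. This is clear if neither index is in a collapsed block, or if both are in the same one.

Otherwise, say that $i$ is in the collapsed block $(I,J)$ and that $i'\notin I$. Then $u_{i'}\notin J$, by maximality of $I$. If $i'$ is in no collapsed block, its value stays on the same side of $J$. If $i'$ is in a collapsed block $(I',J')$, then also $u_i\notin J'$. Neither cell then contains the other, so they are disjoint. In both cases the sign is preserved.

Coordinates equal to $0$ or $1$ are not moved. So for small $\eta>0$, the points $u^s=u+s(z-u)$ with $s\in[-\eta,1]$ lie in $[0,1]^n$, and $G(u^s)$ is finite and affine in $s$.

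With $c=\frac\kappa2\|z-u\|^2$, the function $\psi(s)=\Phi(u^s)-cs^2$ is therefore concave on $[-\eta,1]$. Minimality of $u$ gives $\psi(-\eta)\ge\psi(0)-c\eta^2$. Hence
$$\psi(1)-\psi(0)\le\frac{\psi(0)-\psi(-\eta)}{\eta}\le c\eta .$$
Letting $\eta\to0$ proves the lemma. $\square$

## A.2 Main proofs

*Proof of Proposition 2.3.* Take a smallest certificate, and add $0$, $1$ and $\hat x_i$ to each $Q_i$. In total there are at most $C+2n$ gaps $[a,b]$ between consecutive points. On each gap of $Q_i$, set
$$e_i(z)=\tfrac{\gamma L}2(z-a)(b-z).$$
The function $-e_i(z)-\gamma Lz^2/2$ is the piecewise-linear interpolant of $-\gamma Lz^2/2$ on $Q_i$, so it is concave. Hence $f_i-e_i\in\mathcal F_L$.

The losses $f_i-e_i$ agree with $f_i$ on $Q_i$, which includes $\hat x_i$. The certificate therefore gives, for all $x$,
$$F(x)-\sum_ie_i(x_i)\ \ge\ F(\hat x)-\epsilon\ \ge\ F^*-\epsilon. \tag{8}$$
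So $e$ is a budget. Since $\int_a^b((z-a)(b-z))^{-1/2}dz=\pi$, each gap costs $\pi\sqrt{2/\gamma}$.

If queries also return derivatives, use $\frac{\gamma L}2\big((z-a-\eta)(b-\eta-z)\big)_+$ on each gap instead, for small $\eta>0$. Then $-e_i(z)-\gamma Lz^2/2$ is a minimum of concave functions, and $e_i$ vanishes near $Q_i$. So (8) still holds, and we let $\eta\to0$.

Finally, suppose that $G$ is a chain coupling and that some original $Q_i$ is empty. Choose $c\in\{0,1\}$ with $c\ne\hat x_i$. Replacing $f_i$ by a sufficiently steep linear function makes $(c,\dots,c)$ better than $\hat x$ by more than $\epsilon$. This is a contradiction, so $C\ge n$. $\square$

*Proof of Proposition 3.4.* Fix a minimizer $x^*$ of $F$. Call a block $(I,J)$ of $x^*$ *passed* if $|I\cap M_J|\ge|I|/2$. The *frontier* consists of the blocks that are not passed but whose ancestors are all passed. Only finitely many nodes are marked, so the frontier runs partition $\{i\mid0<x_i^*<1\}$. Let
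$$R:=\sum_{(I,J)\text{ in the frontier}}|I|\,|J|^2 .$$

By (4), the node $(i,J)$ is active whenever $(I,J)$ is in the frontier and $i\in I$. Let $y^*$ arise from $x^*$ by collapsing every frontier block to the midpoint of its cell. Then $\|y^*-x^*\|^2\le R/4$. By Lemma 3.3, $y^*$ is a candidate with $\Delta(y^*)\le R/8$.

We show by induction that $R\le\delta$ at the start of each round. Initially $R\le n=\delta$. If $R\le\delta$, then
$$F^*-\delta/16\ \le\ \tilde F_{\min}\ \le\ F^*+3\delta/16 .$$
It follows that $12\,p(y)\ge\Delta(y)+3\delta/4$ for every candidate $y$, which gives the claimed bound on prices. It also follows that $12\,p(y^*)\le5\delta/4$.

Now make the deposits of this round. In a frontier block that is still not passed, more than half of the nodes are unmarked. By (7), these blocks contribute at most $2p(y^*)\le5\delta/24$ to the new value of $R$. Every other frontier block is replaced by proper descendants, which divides its contribution by at least four. The new value of $R$ is thus at most $5\delta/24+\delta/4\le\delta/2$. $\square$

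*Proof of Theorem 3.5.* For each cell $J$, let $T_J$ be the set of indices $i$ for which the average of $e_i$ over $J$ is less than $648|J|^2$. Define
$$W:=\{(i,J)\mid i\in T_J^+\}.$$

**The size of $W$.** Let $i\in T_J$. By Markov's inequality, $e_i(z)\le(36|J|)^2$ on at least half of $J$. Therefore
$$1\le2\int_J\frac1{|J|}\,\mathbf 1\Big\{\frac1{|J|}\le\frac{36}{\sqrt{e_i(z)}}\Big\}\,dz .$$
Sum this over all cells $J$ with $i\in T_J$. The cells containing a fixed $z$ have $1/|J|=1,2,4,\dots$, so the integrands add up to at most $72/\sqrt{e_i(z)}$. Summing over $i$ gives $\sum_J|T_J|\le144\,b$. By Lemma 3.1, $|W|\le432\,b$.

**Moving to a minimizer.** Fix a candidate $y$. We cannot apply Lemma 3.3 at $y$, so we first take a proximal step. Let $u$ minimize
$$\Phi(x):=F(x)+256\,\|x-y\|^2 .$$
Since $\Phi(u)\le\Phi(y)=F(y)$, we have $256\|u-y\|^2\le\Delta(y)$.

We split the nodes $(i,J)\in V(y)\setminus W$ into two groups, according to whether $u_i\in J$.

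**Nodes with $u_i\notin J$.** As $y_i$ is the midpoint of $J$, we have $|J|\le2|u_i-y_i|$. These nodes contribute at most $4\|u-y\|^2\le\Delta(y)/64$ to the sum.

**Nodes with $u_i\in J$.** Each such node determines a block $(I,J)$ of $u$ with $i\in I$. Since $i\notin T_J^+$, more than half of $I$ lies outside $T_J$.

Among these blocks, keep those that have no ancestor in the collection. Their runs are disjoint. Let $A$ be the sum of $|I||J|^2$ over the kept blocks. Each index occurs in at most one node of $V(y)$, so this group contributes at most $A$.

Collapse each kept block to a uniformly random point of its cell, and call the result $z$. Then $\|z-u\|^2\le A$. The unary terms of $\Phi$ lie in $\mathcal F_{513}$, so Lemma 3.3 gives
$$F(z)\le\Phi(z)\le\Phi(u)+\tfrac{513}2A\le F(y)+\tfrac{513}2A .$$
On the other hand, $\mathbb E\,e_j(z_j)\ge648|J|^2$ for more than half of the indices $j$ in each kept block $(I,J)$. Applying (3) at $z$ yields
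$$324\,A\ \le\ \mathbb E\sum_je_j(z_j)\ \le\ \Delta(y)+\tfrac{513}2A+\epsilon .$$
Hence $A\le(\Delta(y)+\epsilon)/64$. Adding the two groups proves the theorem. $\square$

# B Proofs for Partial Orders and Typical Instances

## B.1 Arbitrary couplings

**Lemma B.1.** *Let $e$ be a budget, and let $W$ be a finite set of pairs $(i,J)$ with $J$ a closed dyadic interval. Suppose that one of the following two inequalities holds for all $(i,J)\notin W$ and all $z\in J$:*
$$s_i(J)\le\frac{e_i(z)}{4},\qquad\text{or}\qquad s_i(J)\le\frac{e_i(z)+\epsilon/n}{8}.$$
*Then Algorithm 2 returns an $\epsilon$-optimal point after at most $2|W|+1$ iterations and $3n+4|W|$ evaluations.*

*Proof.* Consider an iteration, and let $E=\sum_is_i(J_i)$. The model lies below $F$, and it is within $E$ of $F$ at its minimizer $y$. So $\Delta(y)\le E$, which proves correctness.

If the algorithm does not stop, then $E>\epsilon$. Under either hypothesis, (3) gives
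$$\sum_{i:\,(i,J_i)\notin W}s_i(J_i)\le\frac{\Delta(y)+\epsilon}4\le\frac E2 .$$
Thus at least half of all credit goes to $W$, and there are at most $2|W|$ bisections. Every iteration except the last makes a bisection, and each bisection costs two evaluations. $\square$

*Proof of Theorem 4.1.* Take a smallest certificate, and add $0$, $1$ and $\hat x_i$ to each $Q_i$. Let $e_i\ge0$ be $g_i$ minus its piecewise-linear interpolant on $Q_i$. This interpolant is concave, so $f_i-e_i\in\mathcal F_L$. As in (8), $e$ is a budget. Define
$$W:=\{(i,J)\mid s_i(J)>\epsilon/(8n)\ \text{ and }\ \mathrm{dist}(J,Q_i)<32|J|\}.$$
Since $s_i(J)\le(K+L)|J|$, only $O(\log(2+n(K+L)/\epsilon))$ different lengths occur in $W$. Each length occurs $O(|Q_i|)$ times for index $i$. So $|W|$ is within the claimed bound.

Now let $J=[a,b]$ satisfy $\mathrm{dist}(J,Q_i)\ge32|J|$. Then $e_i$ is concave and nonnegative on $[a-32|J|,\,b+32|J|]$.

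For $z,z'\in J$, follow the secant of $e_i$ through these two points for a distance $32|J|$ beyond the point with the smaller value. There the secant lies above $e_i$, so it is nonnegative. This gives $|e_i(z')-e_i(z)|\le e_i(z)/32$.

As $g_i-e_i$ is affine on $J$, we obtain
$$s_i(J)=2e_i\big(\tfrac{a+b}2\big)-e_i(a)-e_i(b)\le e_i(z)/8\qquad\text{for all }z\in J .$$
The second hypothesis of Lemma B.1 therefore holds. $\square$

## B.2 Random tilts

We use the following standard comparison principle (Topkis, 1978).

**Lemma B.2.** *Let $G$ be submodular. Let $x$ minimize $\Phi=G+\sum_i\phi_i$, and let $y$ minimize $\Psi=G+\sum_i\psi_i$. If every $\phi_i-\psi_i$ is strictly increasing, then $x\le y$.*

*Proof.* We have $\Psi(x)-\Psi(x\wedge y)\ge\Psi(x\vee y)-\Psi(y)\ge0$ and $\Phi(x)\le\Phi(x\wedge y)$. Hence $\sum_i(\phi_i-\psi_i)$ is no larger at $x$ than at $x\wedge y$. This forces $x=x\wedge y$. $\square$

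For each $\mu\in\mathbb R$, fix a minimizer $x(\mu)$ of $F_\mu(x):=F(x)-\mu\sum_ix_i$. By Lemma B.2, each $x_i(\mu)$ is nondecreasing in $\mu$. Define
$$\rho_i(\lambda):=\max\Big\{\frac1L,\ \sup_{\mu\ne\lambda}\frac{|x_i(\mu)-x_i(\lambda)|}{|\mu-\lambda|}\Big\}.$$
By monotonicity, the supremum can be taken over rational $\mu$, so $\rho_i$ is measurable. The next lemma uses the link between the solution path and separable lower bounds that underlies submodular duality (Bach, 2019).

**Lemma B.3.** *If all $\rho_i(\lambda)$ are finite, then for every $x$,*
$$F_\lambda(x)-\min F_\lambda\ \ge\ \sum_i\frac{(x_i-x_i(\lambda))^2}{2\rho_i(\lambda)} .$$

*Proof.* We may assume that $\lambda=0$ and $F(x)<\infty$. Write $x^*=x(0)$. Submodularity gives $\Delta(x)\ge\Delta(x\vee x^*)+\Delta(x\wedge x^*)$. By symmetry, it therefore suffices to treat $x\ge x^*$.

Fix $\eta>0$ and an integer $r\ge1$. Set $x^j=x\wedge x(j\eta)$ for $0\le j\le r$, and $x^{r+1}=x$. Then $x^0=x^*$ and $x^{j+1}\wedge x(j\eta)=x^j$.

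Submodularity and the minimality of $x(j\eta)$ give $F_{j\eta}(x^{j+1})\ge F_{j\eta}(x^j)$. Equivalently,
$$F(x^{j+1})-F(x^j)\ge j\eta\sum_i(x_i^{j+1}-x_i^j).$$
Summing over $j=0,\dots,r$ yields
$$\Delta(x)\ \ge\ \eta\sum_i\sum_{j=1}^r(x_i-x_i^j)\ \ge\ \sum_i\eta\sum_{j=1}^r\big(x_i-x_i^*-\rho_i\,j\eta\big)_+ .$$
Let $r\to\infty$ and then $\eta\to0$. The $i$th term tends to $(x_i-x_i^*)^2/(2\rho_i)$. $\square$

*Proof of Theorem 4.2.* Let $s\ge1/L$. Every $\lambda$ with $\rho_i(\lambda)>s$ is an endpoint of a closed interval over which $x_i$ grows by more than $s$ times the length of the interval. Since $x_i$ takes values in $[0,1]$, disjoint intervals of this kind have total length at most $1/s$. By the Vitali covering lemma, the set $\{\rho_i>s\}$ has measure at most $5/s$. Hence
$$\mathbb E\sqrt{\rho_i}\ \le\ \frac1{\sqrt L}+\int_0^\infty\min\Big\{1,\frac5{\sigma t^2}\Big\}dt\ =\ \frac1{\sqrt L}+2\sqrt{\frac5\sigma}. \tag{9}$$

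By Lemma B.3, the functions
$$e_i(z)=\frac\epsilon n+\frac{(z-x_i(\lambda))^2}{2\rho_i}$$
almost surely form a budget for the tilted instance. As $\rho_i\ge1/L$, its cost is at most $\sum_i2\sqrt{2L\rho_i}\,\operatorname{arcsinh}k$. Together with (9), this bounds $\mathbb E\,B$. Theorem 3.6 then gives the claim for Algorithm 1.

If $f_i'$ is $L$-Lipschitz, then $s_i(J)\le L|J|^2/2$. So the set $W=\{(i,J)\mid2L|J|^2>\min_Je_i\}$ satisfies the first hypothesis of Lemma B.1. Its members have $|J|>1/(\sqrt2k)$ and $\mathrm{dist}(J,x_i(\lambda))<2\sqrt{L\rho_i}\,|J|$. Hence $|W|=O(\sum_i\sqrt{L\rho_i}\log k)$, and (9) gives the claim for Algorithm 2.

For tightness, take isotonic constraints and $f_i(z)=\sigma(z-\frac12)^2\in\mathcal F_{L/2}$. Let $\lambda$ be uniform on $[-\sigma/2,\sigma/2]$. The tilted instance has $\Delta(z,\dots,z)=n\sigma(z-c)^2$ for some $c\in[\frac14,\frac34]$. By (3) and Jensen's inequality,
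$$B\ \ge\ n\int_0^1\sqrt{\frac L{\sigma(z-c)^2+\epsilon/n}}\,dz\ \ge\ 2n\sqrt{\frac L\sigma}\,\operatorname{arcsinh}\Big(\frac k4\sqrt{\frac\sigma L}\Big).$$
For $k\ge L/\sigma$, this is $\Omega(n\sqrt{L/\sigma}\log k)$. It is also the order of $B$, because $e_i(z)=\sigma(z-c)^2+\epsilon/n$ is a budget. Theorem 3.6 transfers the estimate to $C$. $\square$

*Proof of Proposition 4.3.* Rescale so that $L=1$, which replaces $\sigma$ by $\sigma/L$. For $h=1,\frac12,\frac14,\dots$, round the values of the tilted loss on the grid $h\mathbb Z\cap[0,1]$ to the nearest multiple of $h^2$. Let $f_i^h$ be the piecewise-linear interpolant of the rounded values. Its slope differs from that of the tilted loss by at most $2h$.

Let $a^h$ and $b^h$ minimize, respectively,
$$G(x)+\sum_i\big(f_i^h(x_i)+8hx_i\big)\qquad\text{and}\qquad G(x)+\sum_i\big(f_i^h(x_i)-8hx_i\big).$$
Both can be chosen on the grid. Indeed, for one uniform $\theta\in[0,1)$, the map $x_i\mapsto h\lfloor x_i/h+\theta\rfloor$ preserves the constraints and the expected objective.

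The slopes in these two problems exceed those of the tilted losses by amounts in $[6h,10h]$ and $[-10h,-6h]$, respectively. Lemma B.2 therefore gives, for any choice of minimizers,
$$x(\lambda-11h)\le a^h\le a^{h/2}\le b^{h/2}\le b^h\le x(\lambda+11h).$$

We can thus compute $a^{h/2}$ and $b^{h/2}$ using, for each $i$, only the grid values in $[a_i^h,b_i^h]$. Since $x_i$ is monotone with values in $[0,1]$,
$$\mathbb E\big[x_i(\lambda+11h)-x_i(\lambda-11h)\big]\le22h/\sigma .$$
So the expected number of such values is at most $1+44/\sigma$.

Each restricted problem is a minimum-weight closure problem, and hence a minimum cut (Picard, 1976). It has one vertex for each statement "$x_i\ge z$", where $z$ is a grid value in $(a_i^h,b_i^h]$. The weight of this vertex is the increase of the $i$th unary term from $z-h/2$ to $z$. The statement implies "$x_i\ge z-h/2$", and it implies "$x_j\ge z$" for each constraint $x_i\le x_j$. Since $b^h$ is feasible, each implied statement is either a vertex or automatically true. The expected size of the graph is $O((n+m)(1+1/\sigma))$. The two initial problems, with $h=1$, have size $O(n+m)$.

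Finally, the unary terms of the objective defining $a^h$ differ from those of $F_\lambda$ by $10h$-Lipschitz functions. Hence $F_\lambda(a^h)\le\min F_\lambda+10nh$. We stop once $h\le\epsilon/(10n)$, which takes $O(\log k)$ steps. $\square$
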